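\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{datamodel}{Data Model}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Iterated Innovation Search: Exact Subspace Recovery Beyond Tyler's Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Innovation Search (iSearch) scales the data points to unit length, computes an Innovation Value for each of them by $\ell_1$ minimization, and rejects the most innovative points as outliers. We ask what happens when every point is divided by its own Innovation Value and the search is repeated. We prove that the Innovation Values converge on every data set, and that the same holds with any $\ell_p$ cost. The limit depends neither on the lengths of the points nor on the coordinate system. For $p=1$ and $p=\infty$, each of its level sets is found by one linear program. We give a necessary and sufficient condition for the limit to separate the inliers from the outliers, and we determine the exact phase transition for Gaussian data with arbitrary covariances. The case $p=2$ has the threshold of Tyler's M-estimator. In high dimension, one of the two linear programs goes strictly beyond that threshold for every fixed ratio $r/M\neq1/2$ of subspace dimension to ambient dimension, already with $O(M)$ data points. For small $r/M$, any inliers that contain two disjoint bases are recovered among a number of Gaussian outliers that is exponential in $M/r$, with no assumption on conditioning. A regularized iteration is stable under noise.
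\end{abstract}

\section{Introduction}
Principal Component Analysis (PCA) fits a low dimensional subspace to data by least squares, and a few points far from the subspace are enough to spoil the fit. Robust PCA, in its column-wise form, asks for the subspace in the following setting.

\begin{datamodel}
Up to the order of its columns, $D=[B\;\,A]\in\R^{M\times n}$, and no column is zero. The $n_i$ columns of $A$ (the inliers) span an $r$-dimensional subspace $\U$. None of the $n_o$ columns of $B$ (the outliers) lies in $\U$. The projection of $B$ onto $\U^\perp$ is denoted by $\bar B$.
\end{datamodel}

The iSearch method of Rahmani and Li~\cite{RL19} scales the columns to unit $\ell_2$-norm, gives the column $d_j$ the Innovation Value
\begin{equation}\label{eq:iv}
x_j=1\big/\min\{\|D^Tc\|_1:\ c^Td_j=1\},
\end{equation}
and builds a basis from the columns with the smallest values. The number $x_j$ is unchanged by invertible linear maps, but it depends on the lengths of the columns. Euclidean geometry therefore enters only through the normalization.

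The number $x_j$ is itself a length. It is the norm of $d_j$ when the zonotope $\sum_l[-d_l,d_l]$ is taken as the unit ball. This suggests a question that does not appear to have been asked. \emph{If we normalize the points by their Innovation Values and repeat the search, do they all become equally innovative? If not, what do the remaining differences reveal?}

\textbf{Summary of Contributions:} In this summary $k=M-r$.
\begin{itemize}
\item The iterated Innovation Values always converge. Their limit is invariant under changes of coordinates and rescaling of the points, and it determines a chain of subspaces. This holds for every $\ell_p$ cost. For $p\in\{1,\infty\}$, each subspace of the chain is computed by one linear program (Theorem~\ref{thm:conv}).
\item The limit separates the inliers from the outliers if and only if a number attached to $A$ exceeds a number attached to $\bar B$ (Theorem~\ref{thm:iff}). The components of the outliers inside $\U$ play no role.
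\item For Gaussian data we find the exact phase transition (Theorem~\ref{thm:phase}). With many points per dimension, the recovery regions are, to leading order,
\begin{align*}
p=1:&\quad n_i/\sqrt r>n_o/\sqrt k,\\
p=2:&\quad n_i/r>n_o/k,\\
p=\infty:&\quad r^{-1}\log(n_i/r)>k^{-1}\log(n_o/k).
\end{align*}
The middle line is the known threshold of Tyler's M-estimator~\cite{Z16,LZ26}. The first line improves on it when $r>k$, and the last when $r<k$.
\item Randomness is needed on one side only (Theorems~\ref{thm:out} and~\ref{thm:in}). In particular, arbitrary inliers containing two disjoint bases of $\U$ are recovered among roughly $k\,e^{k/(4r)}$ Gaussian outliers of unknown covariance. We also prove stability under noise (Theorem~\ref{thm:noise}).
\end{itemize}

\subsection{Notation}
Inequalities between vectors are coordinatewise, and $\one$ is the all-ones vector. For an index set $P$, we write $D_P$ and $w_P$ for the restrictions to $P$. The set $P$ is \emph{closed} if no column outside $P$ lies in the span of $D_P$. Points that span an $m$-dimensional space are in \emph{general position} if any $m$ of them are independent. The letters $c_0,C_0$ denote positive absolute constants, and $\xi$ is a standard normal variable.

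\section{Related Works}
A survey of robust subspace recovery is given in~\cite{LM18}. Hardt and Moitra~\cite{HM13} recover $\U$ from generic data when $n_i/r>n_o/(M-r)$, and they give evidence of worst-case hardness below this threshold. Several methods pass the threshold under further assumptions. The tensor method of~\cite{BCPV19} handles an inlier fraction of about $(r/M)^\ell$ in a smoothed model, using $\Omega(M^\ell)$ points. List-decoding algorithms~\cite{IK22} allow arbitrary outliers when the inliers are Gaussian, at a polynomial cost whose degree depends on the inlier fraction.

The closest result with very many outliers is due to Soltanolkotabi and Cand\`es~\cite{SC12}, who threshold the $\ell_1$-norm of a self-representation. For $\rho r+1$ uniform inliers they tolerate about $M\rho^{c_2M/r}$ uniform outliers, where $c_2=1/(16e^2\pi)$ for large $\rho$. For deterministic inliers they require a lower bound on an inradius. Our results need neither isotropy nor an inradius bound, and Theorem~\ref{thm:phase} replaces the exponent $c_2M/r$ by $(M-r)/r$ for large $\rho$. You, Robinson and Vidal~\cite{YRV17} run a random walk on a fixed self-representation matrix. Here the optimization problems are solved again after each reweighting.

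\subsection{Review of Innovation Search}
Directions of innovation were introduced for clustering in~\cite{RA17} and applied to outlier detection in~\cite{RL19}. The guarantees in~\cite{RL19} are sufficient conditions for a single pass. They involve the spread of the inliers and the distance of the outliers from $\U$. With a quadratic cost, Innovation Values become leverage scores~\cite{RL21}. The quantity~\eqref{eq:iv} is also known as the $\ell_1$ sensitivity~\cite{WY23}, and the same linear program is used to find sparse vectors in a subspace~\cite{SWW12,DH14}.

\subsection{Connection and Contrast to Tyler's M-Estimator}
Tyler's iteration~\cite{T87} rescales the points so as to equalize their leverage scores. For points in general position this is possible, a fact also known as Forster's theorem~\cite{F02}. Zhang~\cite{Z16} showed that on generic data the estimator recovers $\U$ when $n_i/r>n_o/(M-r)$, and that it has full rank when the inequality is reversed. Lerman and Zhang~\cite{LZ26} recently settled the case of equality and weakened the genericity assumption. The idea of treating $A$ and $\bar B$ separately comes from these works.

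Leverage scores sum to the rank, so Tyler's threshold is a matter of counting points. Innovation Values have no fixed sum when $p\ne2$, and this allows the threshold to move. To our knowledge, the programs below are the first convex programs that have both invariances of Tyler's estimator and are proved to pass its threshold.

\subsection{Origin of the Techniques}
Lemma~\ref{lem:cw} is the standard Collatz--Wielandt principle of nonlinear Perron--Frobenius theory~\cite{LN12}. Coordinatewise growth rates for families of nonnegative matrices are studied in~\cite{Z84}. One step of our convergence proof adapts the asymptotic regularity argument of~\cite{I76,BRS92}. Juditsky and Nemirovski~\cite[Sec.~4.4]{JN11} optimize a column scaling under constraints related to~\eqref{eq:lpinf}, in order to certify sparse recovery. Their scaling is bounded away from zero, whereas our output is its support. The Gaussian computation uses the convex Gaussian min-max theorem~\cite{TOH15}, and related computations for $\ell_1$ interpolation appear in~\cite{WDY22}.

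\section{Proposed Approach}
Fix $p\in[1,\infty]$. For weights $w\ge0$, define
\begin{equation}\label{eq:phi}
\Phi_D(w)_j=\min_{c^Td_j=1}\big\|(w_l\,c^Td_l)_{l\ne j}\big\|_p .
\end{equation}
We omit $D$ when it is clear. For $p=1$ and $w>0$, the Innovation Value of $w_jd_j$ among the rescaled points is $w_j/(w_j+\Phi(w)_j)$. We use this expression as the definition for every $p$. For $p=2$ it is an increasing function of the leverage score. For $p=\infty$ it is, by duality, an increasing function of the score of~\cite{SC12}.

\begin{algorithm}[h]
\caption{Iterated Innovation Search}
\textbf{Input.} The data $D$, an exponent $p$, and any $w^0>0$.

\smallskip
\textbf{1. Iteration.} For $t=0,1,2,\dots$ and every $j$:

\textbf{1.1} Compute $x_j^t=w_j^t/(w_j^t+\Phi(w^t)_j)$.

\textbf{1.2} Set $w_j^{t+1}=w_j^t/x_j^t=w^t_j+\Phi(w^t)_j$.

\smallskip
\textbf{2. Building Basis.} Take columns in increasing order of $\lim_tx^t_j$ until they span $r$ dimensions.

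\smallskip
\textbf{Output.} The span of these columns.
\end{algorithm}

\subsection{An Illustrative Example}
In $\R^2$, take three inliers equal to $(1,0)$ and the two outliers $(0,1)$ and $b=(\cos\omega,\sin\omega)$, where $0<\omega<\arcsin(1/3)$. Let $p=1$. Then $\Phi(\one)$ equals $2+\cos\omega<3$ at an inlier, $\sin\omega$ at $(0,1)$, and $\min(3/\cos\omega,1/\sin\omega)>3$ at $b$. A single pass therefore finds the outlier $b$ to be the least innovative point and returns the wrong line. By Theorems~\ref{thm:conv} and~\ref{thm:iff}, the iterated values tend to $1/3$ on the inliers and to $1/2$ on the outliers, however small $\omega$ is.

\subsection{Computing the Limit by Linear Programming}
The limit is described by the following quantity.

\begin{definition}
A vector $u\ge0$ is \emph{$\tau$-feasible} if $\Phi(u)\ge\tau u$. The \emph{Redundancy} of $d_j$ is
\[
\lambda_j(D)=\sup\{\tau\ge0:\text{ some $\tau$-feasible $u$ has }u_j>0\}.
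\]
The smallest and largest Redundancies are $\lmin(D)$ and $\lmax(D)$.
\end{definition}

The iteration can be replaced by a linear program. For $p=1$ the program is
\begin{equation}\label{eq:lp1}
\begin{aligned}
\max_{u\ge0,\,z}\ &\textstyle\sum_j\min(u_j,1)\\
\text{s.t. }\ &\tau u_jd_j=\textstyle\sum_{l\ne j}z_{jl}d_l,\quad |z_{jl}|\le u_l .
\end{aligned}
\end{equation}
For $p=\infty$ it is
\begin{equation}\label{eq:lpinf}
\begin{aligned}
\max_{y\ge0,\,c_1,\dots,c_n}\ &\textstyle\sum_j\min(y_j,1)\\
\text{s.t. }\ &c_j^Td_j=y_j,\quad |c_j^Td_l|\le\tau y_l\ \ (l\ne j).
\end{aligned}
\end{equation}
The first program selects the points with Redundancy above $\tau$, and the second selects those below $\tau$. These sets are monotone in $\tau$, so a suitable $\tau$ can be found by bisection when $r$ is known.

\subsection{Robustness to Noise}
An invariant method has no scale on which to measure noise, so one must be supplied. For noisy columns $\tilde d_j$ and a parameter $\sigma\ge0$, put
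\[
\tilde\Phi(w)_j=\inf_{c^T\tilde d_j=1}\Big(\big\|(w_l\,c^T\tilde d_l)_{l\ne j}\big\|_p+\sigma\|c\|_2\Big)
\]
and iterate
\begin{equation}\label{eq:noisy}
w^0=\one,\qquad w^{t+1}=\min\big(w^t,\ \tilde\Phi(w^t)/\tau\big).
\end{equation}

\section{Theoretical Studies}
We first treat arbitrary data and then evaluate the resulting criterion under several models. Complete proofs are in the Appendix.

\subsection{Arbitrary Data}
\begin{theorem}\label{thm:conv}
Let $D$ be any matrix with no zero column, and let $p\in[1,\infty]$.

(a) For every $w^0>0$ and every $j$, $\ x_j^t\to1/(1+\lambda_j)$.

(b) The $\lambda_j$ do not change if the columns are multiplied by nonzero scalars, or by a matrix that is injective on their span. Every set $\{j:\lambda_j\ge\tau\}$ is closed.

(c) Let $\tau>0$ differ from all the $\lambda_j$. For $p=1$, every optimal $u$ in~\eqref{eq:lp1} has support $\{j:\lambda_j>\tau\}$. For $p=\infty$, every optimal $y$ in~\eqref{eq:lpinf} has support $\{j:\lambda_j<\tau\}$.

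(d) If $n>\rank D$ and the columns are in general position, then all the $\lambda_j$ are equal, and some rescaling gives all the columns the same Innovation Value.
\end{theorem}

\noindent\textbf{Proof Sketch:} The map $\Phi$ is monotone and homogeneous, and $w^t_j$ grows at the exponential rate $1+\lambda_j$. Among the points with a given rate, the slower points become negligible, while the faster points force the optimal directions to be nearly orthogonal to them. Each group thus evolves asymptotically on its own, and within a group the ratios $w_j^{t+1}/w_j^t$ converge.

\smallskip
Part (d) is an $\ell_p$ version of Forster's theorem. By part (b), unequal limits always point to a proper subspace. We say that the data are \emph{separated} if every inlier has a smaller limiting Innovation Value than every outlier. Algorithm~1 then returns $\U$ exactly.

\begin{theorem}\label{thm:iff}
Under Data Model 1, the data are separated if and only if
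\begin{equation}\label{eq:iff}
\lmin(A)>\lmax(\bar B).
\end{equation}
In that case $\lambda_j(D)=\lambda_j(A)$ for the inliers and $\lambda_j(D)=\lambda_j(\bar B)$ for the outliers. If moreover $p=1$, then after finitely many rounds every optimal direction of every outlier lies in $\U^\perp$.
\end{theorem}

Any $\tau$ strictly between the two sides of~\eqref{eq:iff} can be used in the linear programs. The analysis in~\cite{RL19} rests on the orthogonality of the outliers' directions to $\U$. Under~\eqref{eq:iff}, the iteration creates this orthogonality, however close the outliers are to $\U$.

For $p=2$, any $N>m$ points in general position in $\R^m$ have $\lambda_j^2=N/m-1$. So for generic data,~\eqref{eq:iff} is Tyler's condition. We now turn to $p=1$ and $p=\infty$.

\subsection{Randomly Distributed Outliers}
In the next two assumptions the $s_j$ are arbitrary nonzero scalars, which may depend on all the data.

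\begin{assumption}\label{as:in}
The inliers are $s_jUg_j$, where $U\in\R^{M\times r}$ is any basis of $\U$ and the $g_j$ are independent $\mathcal N(0,I_r)$ vectors.
\end{assumption}

\begin{assumption}\label{as:out}
There is a linear map $L:\R^M\to\R^k$ that vanishes on $\U$ and sends the outliers to $s_jg_j$, where the $g_j$ are independent $\mathcal N(0,I_k)$ vectors.
\end{assumption}

Outliers that are uniform on the sphere, or centered Gaussian with any nonsingular covariance, satisfy Assumption~\ref{as:out} with $k=M-r$. Let $\mu(\theta)=\E(|\xi|-\theta)_+$. For $N>m$, define
\begin{align*}
\Lambda_1(N,m)&=\sqrt{N\mu(\theta)/\theta},&&\text{where }\Prob(|\xi|\le\theta)=m/N,\\
\Lambda_\infty(N,m)&=\sqrt{\theta/(N\mu(\theta))},&&\text{where }\Prob(|\xi|>\theta)=m/N.
\end{align*}

\begin{theorem}\label{thm:phase}
Suppose that Assumptions~\ref{as:in} and~\ref{as:out} hold and that $\nu=\min(r,\,n_i-r,\,k,\,n_o-k)>0$. Let $p\in\{1,\infty\}$, $0<\epsilon<1$, and
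\[
R_p=\Lambda_p(n_i,r)/\Lambda_p(n_o,k).
\]
The following holds with probability at least $1-C_0ne^{-c_0\epsilon^2\nu}$.

(a) If $R_p\ge1+\epsilon$, the data are separated.

(b) If $R_p\le1-\epsilon$ and $\rank\bar B=k$, they are not separated.
\end{theorem}

\noindent\textbf{Proof Sketch:} By invariance, both sides of~\eqref{eq:iff} reduce to Redundancies of standard Gaussian matrices. These lie between the extreme coordinates of $\Phi(\one)$. Matching primal and dual certificates show that all these coordinates are close to $\Lambda_p$.

\smallskip
To compare with Tyler's threshold, write
\[
\Lambda_1(N,m)=\sqrt m\,f_1(N/m),\quad \Lambda_\infty(N,m)=\frac{f_\infty(N/m)}{\sqrt m}.
\]
Both functions are continuous and increasing. For $f_\infty$, note that $f_\infty^2=\theta/\E[\,|\xi|-\theta\mid|\xi|>\theta\,]$ and that the Gaussian mean excess decreases in $\theta$. On Tyler's boundary $n_i/r=n_o/k$ we obtain
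\[
R_1=\sqrt{r/k},\qquad R_\infty=\sqrt{k/r}.
\]
Hence, as the dimensions grow with $r/k$ fixed, the recovery region of~\eqref{eq:lp1} strictly contains Tyler's if $r>k$, and that of~\eqref{eq:lpinf} does so if $r<k$. As $\alpha\to\infty$, we have $f_1(\alpha)\sim\alpha\sqrt{2/\pi}$ and $f_\infty(\alpha)\sim\sqrt{2\log\alpha}$. This gives the regions stated in the Introduction.

\subsection{Structured and Linearly Dependent Outliers}
The other two outlier models of~\cite{RL19} also satisfy Assumption~\ref{as:out}. If the outliers are uniform on the unit sphere of a subspace $\U_o$, take $k=\dim(\U+\U_o)-r$. Both parts of Theorem~\ref{thm:phase} apply, whatever the sizes of the nonzero principal angles between $\U$ and $\U_o$.

If the outliers are proportional to $q+\eta v_j$, with $q\notin\U$ and $v_j$ uniform on the sphere, let $L$ annihilate both $\U$ and $q$. Part (a) then applies with $k=M-r-1$ for every $\eta>0$. Thus, without noise, an arbitrarily tight cluster costs only one dimension. The single-pass guarantee for tight clusters in~\cite{RL19} requires $n_o$ to be at most of order $n_i/\sqrt r$.

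For $p=1$, the outliers need not be random at all.

\begin{theorem}\label{thm:out}
Let $p=1$, $n_i>r$ and $0<\epsilon<1$, and suppose that Assumption~\ref{as:in} holds. With probability at least $1-C_0n_ie^{-c_0\epsilon^2\min(r,n_i-r)}$, the data are separated for every $B$ such that $\bar B$ is in general position and, with $k=\rank\bar B$,
\[
n_o\le(1-\epsilon)\sqrt k\,\Lambda_1(n_i,r).
\]
\end{theorem}

When $n_o/k$ is large, this is within a factor $\sqrt{\pi/2}$ of the exact threshold for Gaussian outliers. When $\U$ is a hyperplane, the general position requirement holds automatically.

\subsection{Outlier Detection When the Inliers are Arbitrary}
For $p=\infty$, the inliers need not be random.

\begin{theorem}\label{thm:in}
Let $p=\infty$ and $0<\epsilon<1$. Suppose that Assumption~\ref{as:out} holds, that $n_o\ge2k$, and that the integer $r_0\ge1$ satisfies
\begin{equation}\label{eq:exp}
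4r_0\log(en_o/k)\le(1-\epsilon)k .
\end{equation}
With probability at least $1-C_0n_oe^{-c_0\epsilon^2k}$, the following holds for all $A$ spanning $\U$ simultaneously. If every inlier lies in a subspace of dimension at most $r_0$ that has two disjoint bases made of inliers, then the data are separated, and~\eqref{eq:lpinf} with $\tau=(2r_0)^{-1/2}$ selects exactly the outliers.
\end{theorem}

\noindent\textbf{Proof Sketch:} Two disjoint bases have Redundancy at least $1$ for $p=2$, and hence at least $(2r_0-1)^{-1/2}$ for $p=\infty$. The Redundancy of the outliers is at most about $\sqrt{2\log(en_o/k)/k}$.

\smallskip
With $r_0=r$, the only requirement on the inliers is that they contain two disjoint bases of $\U$. They may be arbitrarily ill conditioned, and they may be chosen after the outliers. Smaller values of $r_0$ cover inliers in a union of subspaces.

The constant $4$ in~\eqref{eq:exp} is optimal for this method as $r$ and $k/r$ tend to infinity. To see this, take as inliers an equiangular tight frame of $2r$ unit vectors, which exists when $2r-1$ is a prime congruent to $1$ modulo $4$. A subspace of dimension $s$ contains at most $2s$ of these vectors, so they split into two bases by the Rado--Horn theorem. The choice $c=d_j$ in~\eqref{eq:phi} gives $\lmax(A)\le(2r-1)^{-1/2}$. By Theorem~\ref{thm:iff} and Lemma~\ref{lem:gauss} below, separation fails with high probability for Gaussian outliers with $k=M-r$ and $4r\log(n_o/k)=(1+\epsilon)k$.

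\subsection{Noisy Data}
\begin{theorem}\label{thm:noise}
Suppose that $\lmax(\bar B)<\tau'<\tau<\lmin(A)$. There are $a,K>0$, depending only on $D,p,\tau,\tau'$, with the following property. If $\|\tilde d_j-d_j\|_2\le\epsilon$ for all $j$ and $\sigma\ge(\tau+n)\epsilon$, then the iterates~\eqref{eq:noisy} satisfy, for all $t$,
\begin{align*}
w^t_j&\ge a&&\text{for every inlier},\\
w^t_j&\le K\big((\tau'/\tau)^t+\sigma\big)&&\text{for every outlier}.
\end{align*}
\end{theorem}

The weights of the outliers fall geometrically to the level of the noise, and those of the inliers stay bounded below. The proof gives $a$ and $K$ in terms of certificates for~\eqref{eq:iff}. Unlike the noiseless thresholds, these constants depend on the conditioning of the data.

\section{Numerical Values of the Thresholds}
Table~\ref{tab} lists approximate solutions of $R_p=1$ for $n_i=2r$ and $k=M-r$. The entries are evaluations of the formula in Theorem~\ref{thm:phase}, not simulations.

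\begin{table}[h]
\centering
\caption{Critical value of $n_o/k$ in high dimension when $n_i=2r$.}
\label{tab}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$r/M$&0.1&0.2&0.5&0.8&0.9\\\hline
Tyler's M-estimator&2&2&2&2&2\\\hline
Linear program&300&14&2&3.2&4.3\\\hline
Exponent $p$&$\infty$&$\infty$&either&1&1\\\hline
\end{tabular}
\end{table}

\section{Conclusion}
Repeated normalization by Innovation Values converges to an invariant of the data, and this invariant isolates the inliers exactly when~\eqref{eq:iff} holds. Tyler's threshold is the quadratic member of a family whose two extreme members are linear programs. For Gaussian data in high dimension, one of these programs improves on it unless $r/M=1/2$.

The thresholds are exact for this method. We do not claim that they are optimal among all efficient algorithms. In particular, when the data are known to be isotropic, a single pass can use information that the iteration discards.

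\appendices
\section{Proofs of the Main Results}
We begin with some elementary facts.
\begin{itemize}
\item[F1.] The map $\Phi$ is monotone and positively homogeneous, and $\Phi(w)_j$ does not depend on $w_j$. The coordinatewise maximum of $\tau$-feasible vectors is $\tau$-feasible. For every $c$,
\[
\|(w_lc^Td_l)_{l\ne j}\|_p\ge|c^Td_j|\,\Phi(w)_j .
\]
\item[F2.] $\Phi(w)_j>0$ if and only if $d_j$ lies in the span of $\{d_l:l\ne j,\ w_l>0\}$.
\item[F3.] $\Phi$ is continuous on $\{w\ge0\}$. It is upper semicontinuous as an infimum of continuous functions. It is lower semicontinuous because, for each $\delta>0$, every $w'\ge0$ close enough to $w$ satisfies $w'\ge(1-\delta)w$.
\item[F4.] Adding columns cannot decrease $\lambda_j$, since feasible vectors can be padded with zeros. Applying a linear map $L$ that annihilates no column cannot decrease $\lambda_j$, since $\Phi_{LD}\ge\Phi_D$.
\item[F5.] For $N$ columns, comparing the norms in~\eqref{eq:phi} gives
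\[
\lambda_j^{(1)}\le\sqrt{N-1}\,\lambda_j^{(2)}\le(N-1)\lambda_j^{(\infty)},
\]
where the superscript is $p$.
\item[F6.] For $p=2$ and $w>0$, the numbers $w_j^2/(w_j^2+\Phi(w)_j^2)$ are the leverage scores of the points $w_jd_j$. They sum to $\rank D$.
\end{itemize}

The next four lemmas are proved in Appendix~B. For a closed set $P$ and a set $J$ disjoint from it, let $D_J/P$ be the projection of $D_J$ onto the orthogonal complement of the span of $D_P$. It has no zero column. The letter $K$ denotes constants that may depend on the data and may change from line to line.

\begin{lemma}\label{lem:cw}
There is a nonzero $u\ge0$ with $\Phi(u)=\lmax u$. For every $\tau>\lmax$ there is $v>0$ with $\Phi(v)\le\tau v$. For every $w>0$,
\begin{equation}\label{eq:cw}
\min_j\frac{\Phi(w)_j}{w_j}\le\lmin\le\lmax\le\max_j\frac{\Phi(w)_j}{w_j}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:pert}
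Let $P,J,Q$ partition the columns, with $P$ closed, and put $E=D_J/P$. There is $K$ such that, for all $w\ge0$ and $j\in J$,
\begin{align}
\Phi_D(w)_j&\ge\Phi_E(w_J)_j-K\frac{(\max w_J)^2}{\min w_P},\label{eq:lo}\\
\Phi_D(w)_j&\le\Phi_E(w_J)_j+K\frac{\max w_Q\,\max w_J}{\min w_J},\label{eq:up}
\end{align}
whenever the denominator is positive. If $P$ is empty,~\eqref{eq:lo} holds for all $w\ge0$ with no error term. If $Q$ is empty, the same is true of~\eqref{eq:up}.
\end{lemma}

\begin{lemma}\label{lem:level}
Let $\tau>0$, let $P=\{j:\lambda_j(D)\ge\tau\}$, and let $J$ be its complement. Then $P$ is closed, $\lambda_j(D)=\lambda_j(D_P)$ for $j\in P$, and $\lambda_j(D)=\lambda_j(D_J/P)$ for $j\in J$.
\end{lemma}

\begin{lemma}\label{lem:gauss}
Let $G$ be an $m\times N$ standard Gaussian matrix with $m<N$. Let $p\in\{1,\infty\}$ and $0<\epsilon<1$. With probability at least $1-C_0Ne^{-c_0\epsilon^2\min(m,N-m)}$,
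\[
|\lambda_j(G)/\Lambda_p(N,m)-1|\le\epsilon\quad\text{for all }j.
\]
In addition, $\Lambda_\infty(N,m)^2\le2\log(eN/m)/m$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:conv}}
\emph{Part (a).} Write $F_D(w)=w+\Phi_D(w)$, which is monotone and homogeneous. Since $1/x_j^t=w_j^{t+1}/w_j^t$, we must show that this ratio tends to $1+\lambda_j$.

\emph{Step 1: growth rates.} We show that
\begin{equation}\label{eq:root}
(w^t_j)^{1/t}\to1+\lambda_j .
\end{equation}
If $u$ is $\tau$-feasible and $u_j>0$, scale it so that $u\le w^0$. Then $w^t\ge(1+\tau)^tu$, which gives the lower bound.

For the upper bound, take $\tau>\lambda_j$. Let $P,J$ be as in Lemma~\ref{lem:level} and put $E=D_J/P$. Then $j\in J$ and $\lmax(E)<\tau$. Lemma~\ref{lem:cw} gives $v>0$ with $\Phi_E(v)\le\tau v$, and we scale it so that $v\ge w^0_J$. By~\eqref{eq:up} with $Q$ empty, $w^{t+1}_J\le F_E(w^t_J)$. Hence $w^t_J\le(1+\tau)^tv$.

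\emph{Step 2: a single growth rate.} Let $w^t$ be a positive orbit of some $F_E$ such that $(w^t_j)^{1/t}\to\gamma$ for all $j$. We claim that $\rho^t_j=w_j^{t+1}/w_j^t$ tends to $\gamma$.

Put $\bar\rho_t=\max_j\rho^t_j$. If $\kappa\ge\bar\rho_t$, then $w^{t+1}\le\kappa w^t$, so $\Phi_E(w^{t+1})_j\le\kappa(\rho_j^t-1)w_j^t$. This rearranges to
\begin{equation}\label{eq:def}
\kappa-\rho_j^{t+1}\ge(\kappa-\rho_j^t)/\rho_j^t\ge0 .
\end{equation}
In particular, $\bar\rho_t$ is nonincreasing and has a limit $\bar\rho$.

Fix $s\ge1$ and let $j$ attain $\bar\rho_{t+s}$. Applying~\eqref{eq:def} with $\kappa=\bar\rho_t$ at the times $t,\dots,t+s-1$ gives
\[
0\le\bar\rho_t-\rho_j^{t'}\le\bar\rho_0^{\,s}(\bar\rho_t-\bar\rho_{t+s})\qquad(t\le t'\le t+s).
\]
The right side tends to zero as $t\to\infty$. Hence $\max_jw_j^{t+s}/w_j^t\to\bar\rho^{\,s}$. On the other hand, monotonicity and homogeneity give
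\[
\max_jw_j^{t+s}/w_j^t\le\max_jw_j^s/w_j^0 .
\]
Taking $s$-th roots and letting $s\to\infty$ yields $\bar\rho\le\gamma$.

If $0<\kappa\le\min_j\rho_j^t$, we obtain in the same way $\rho_j^{t+1}-\kappa\ge(\rho_j^t-\kappa)/\rho_j^t$. Repeating the argument with minima gives $\lim_t\min_j\rho^t_j\ge\gamma$. This proves the claim.

\emph{Step 3: the general case.} Fix a value $\lambda$ taken by the Redundancies. Let $P,J,Q$ be the sets on which $\lambda_j$ is greater than, equal to, and less than $\lambda$. The set $P$ is closed by Lemma~\ref{lem:level}. Put $E=D_J/P$.

By~\eqref{eq:root}, the error terms of Lemma~\ref{lem:pert} at $w^t$, divided by $\min w^t_J$, decay geometrically. Since $F_E(w_J)\ge w_J$, there are summable $\delta_t\ge0$ with
\[
e^{-\delta_t}F_E(w_J^t)\le w_J^{t+1}\le e^{\delta_t}F_E(w_J^t).
\]
Fix $t_0$ and put $\Delta=\sum_{t\ge t_0}\delta_t$. Let $\hat w^t$ be the orbit of $F_E$ with $\hat w^{t_0}=w_J^{t_0}$. By induction,
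\[
e^{-\Delta}\hat w^t\le w^t_J\le e^{\Delta}\hat w^t\qquad(t\ge t_0).
\]
So Step 2 applies to $\hat w^t$ with $\gamma=1+\lambda$. For $j\in J$, every limit point of $w_j^{t+1}/w_j^t$ is therefore within a factor $e^{2\Delta}$ of $1+\lambda$. Letting $t_0\to\infty$ proves (a).

\emph{Part (b).} Invariance under an injective map follows from F4, applied to the map and to a left inverse. If the columns $d_j$ are replaced by $s_jd_j$, then $u$ is $\tau$-feasible for the new matrix exactly when $(|s_j|u_j)_j$ is $\tau$-feasible for $D$. Closedness is part of Lemma~\ref{lem:level}.

\emph{Part (c).} In both programs the feasible set is a convex cone. So the support of any optimal vector is the union of the supports of all feasible vectors.

For $p=1$, linear programming duality gives
\[
\Phi(u)_j=\max\Big\{s:\ sd_j=\sum_{l\ne j}z_ld_l,\ |z_l|\le u_l\Big\},
\]
and the admissible $s$ form a symmetric interval. Hence the feasible $u$ in~\eqref{eq:lp1} are exactly the $\tau$-feasible vectors. The claim follows from the definition of $\lambda_j$.

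For $p=\infty$, let $P,J$ be as in Lemma~\ref{lem:level}. By Lemma~\ref{lem:cw} applied to $D_J/P$, there are $v>0$ and directions $c'_j$, $j\in J$, orthogonal to $D_P$, such that
\[
c_j'^Td_j=1,\qquad v_l|c_j'^Td_l|\le\tau v_j\quad(l\in J\setminus\{j\}).
\]
Put $y_j=1/v_j$ and $c_j=c'_j/v_j$ on $J$, and set both to zero on $P$. This is feasible in~\eqref{eq:lpinf} and has support $J$.

Conversely, let $(y,c_1,\dots,c_n)$ be feasible. Since $\tau$ is not a Redundancy, there is a $\tau_1$-feasible $u$ with support $P$ and $\tau_1>\tau$. Let $j$ maximize $u_jy_j$. If this maximum were positive, the direction $c_j/y_j$ would give
\[
\tau_1u_j\le\Phi(u)_j\le\tau\max_lu_ly_l/y_j=\tau u_j,
\]
a contradiction. So $y$ vanishes on $P$.

\emph{Part (d).} By F2, $\Phi(\one)>0$, so $\lmax>0$. Let $u$ be the eigenvector from Lemma~\ref{lem:cw}. By F2, the columns in its support are dependent. By general position, they span the column space of $D$. If some $u_j$ were zero, F2 would give $\lmax u_j=\Phi(u)_j>0$, which is impossible. Hence $u>0$. The points $u_jd_j$ all have Innovation Value $1/(1+\lmax)$, and~\eqref{eq:cw} gives $\lmin=\lmax$. \qed

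\subsection{Proof of Theorem~\ref{thm:iff}}
The set of inliers is closed. By F4, $\lambda_j(D)\ge\lambda_j(A)$ for every inlier. By~\eqref{eq:up} with $Q$ empty, $\lambda_j(D)\le\lambda_j(\bar B)$ for every outlier. So~\eqref{eq:iff} implies separation. Conversely, if the data are separated, the inliers form a set $\{j:\lambda_j(D)\ge\tau\}$ with $\tau>0$. Lemma~\ref{lem:level} then gives the two stated equalities, and~\eqref{eq:iff} follows.

Now let $p=1$ and assume separation. Let $w_{\rm in}$ be the smallest inlier weight and $w_{\rm out}$ the largest outlier weight in round $t$. By~\eqref{eq:root}, $w_{\rm out}/w_{\rm in}\to0$. Let $c$ be feasible for an outlier $d_j$, and let $c_\U$ be its component in $\U$. With $\bar b_j$ the corresponding column of $\bar B$, the direction
\[
c'=c-c_\U+(c_\U^Td_j)\,\bar b_j/\|\bar b_j\|_2^2
\]
is feasible and lies in $\U^\perp$, and $\|c'-c\|_2\le K\|c_\U\|_2$. Replacing $c$ by $c'$ raises the outliers' part of the cost by at most $Kw_{\rm out}\|c_\U\|_2$. Since $A$ spans $\U$, it lowers the inliers' part by at least $w_{\rm in}\|c_\U\|_2/K$. For large $t$, every optimal $c$ therefore has $c_\U=0$. \qed

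\subsection{Proof of Theorem~\ref{thm:phase}}
Let $G_A$ and $G_B$ be the Gaussian matrices in the two assumptions. By Theorem~\ref{thm:conv}(b), $\lmin(A)=\lmin(G_A)$. Since $L\bar B=LB$, scale invariance and F4 give
\begin{equation}\label{eq:quot}
\lmax(\bar B)\le\lmax(G_B).
\end{equation}
If $\rank\bar B=k$, then $L$ is almost surely injective on the span of $\bar B$, and~\eqref{eq:quot} is an equality. Apply Lemma~\ref{lem:gauss} with $\epsilon/4$ to both matrices and use Theorem~\ref{thm:iff}. \qed

\subsection{Proof of Theorem~\ref{thm:out}}
If $n_o=k$, then $\lmax(\bar B)=0$ by F2. Otherwise, Theorem~\ref{thm:conv}(d) and F6 give $\lambda_j^{(2)}(\bar B)^2=n_o/k-1$. By F5,
\[
\lmax^{(1)}(\bar B)\le\sqrt{(n_o-1)(n_o-k)/k}<n_o/\sqrt k .
\]
By Lemma~\ref{lem:gauss}, $\lmin(A)\ge(1-\epsilon)\Lambda_1(n_i,r)$ with the stated probability. This event does not involve $B$, and it implies~\eqref{eq:iff}. \qed

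\subsection{Proof of Theorem~\ref{thm:in}}
Let $A'$ consist of two disjoint bases of a subspace of dimension at most $r_0$. We first show that $\lmin^{(2)}(A')\ge1$.

Apply Lemma~\ref{lem:level} to $A'$ with $p=2$ and $\tau=1$, and suppose that $J$ is not empty. Then $E=A'_J/P$ has $\lmax(E)<1$, so Lemma~\ref{lem:cw} gives $v>0$ with $\Phi_E(v)<v$. All the leverage scores in F6 then exceed $1/2$, so $|J|<2\rank E$. But each of the two bases projects to a spanning set of the column space of $E$, and so has at least $\rank E$ members in $J$. This is a contradiction.

By F5 and F4, the columns of $A'$ have $\lambda_j^{(\infty)}(A)\ge(2r_0-1)^{-1/2}$. By closedness, so does every inlier in their span. Thus $\lmin(A)>(2r_0)^{-1/2}$.

By~\eqref{eq:quot}, Lemma~\ref{lem:gauss} and~\eqref{eq:exp}, with the stated probability,
\[
\lmax(\bar B)^2\le\Big(1+\frac\epsilon2\Big)^2\,\frac{1-\epsilon}{2r_0}<\frac1{2r_0}.
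\]
This event does not involve $A$. Theorems~\ref{thm:iff} and~\ref{thm:conv}(c) complete the proof. \qed

\subsection{Proof of Theorem~\ref{thm:noise}}
Take a $\tau$-feasible vector $u\le\one$ whose support is the set of inliers, and let $a$ be its smallest nonzero entry. If $c^T\tilde d_j=1$, then F1 gives
\begin{align*}
\|(u_lc^T\tilde d_l)_{l\ne j}\|_p&\ge\tau u_j|c^Td_j|-n\epsilon\|c\|_2\\
&\ge\tau u_j-(\tau+n)\epsilon\|c\|_2 .
\end{align*}
Hence $\tilde\Phi(u)\ge\tau u$, and by induction $w^t\ge u$.

By Lemma~\ref{lem:cw}, there is $v\ge\one$ with $\Phi_{\bar B}(v)\le\tau'v$. Let $c_j\in\U^\perp$ be optimal directions for $\Phi_{\bar B}(v)$, and put $\beta=\max_j\|c_j\|_2$. Let $h_t$ be the maximum of $w_j^t/v_j$ over the outliers.

Fix an outlier $j$ and suppose first that $\epsilon\beta<1$. Testing the direction $c_j/(c_j^T\tilde d_j)$ and using $w^t\le\one$ gives
\[
(1-\epsilon\beta)\,\tau w_j^{t+1}\le\tau'h_tv_j+(n\epsilon+\sigma)\beta .
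\]
This inequality is trivial if $\epsilon\beta\ge1$. Since $w_j^{t+1}\le1\le v_j$, it implies $\tau h_{t+1}\le\tau'h_t+2\sigma\beta$. As $h_0\le1$, we conclude that
\[
w^t_j\le v_j\Big[(\tau'/\tau)^t+\frac{2\sigma\beta}{\tau-\tau'}\Big],
\]
which is the required bound. \qed

\section{Proofs of the Intermediate Results}
\noindent\textbf{Proof of Lemma~\ref{lem:cw}}\\
The first inequality in~\eqref{eq:cw} holds by definition. For the last, let $u\neq0$ be $\tau$-feasible, and scale it so that $u\le w$ with $u_j=w_j$ for some $j$. Then $\tau w_j\le\Phi(u)_j\le\Phi(w)_j$.

For $\delta>0$, the map $v\mapsto(\Phi(v)+\delta\one)/\|\Phi(v)+\delta\one\|_1$ is continuous on the simplex by F3. Brouwer's theorem gives $v_\delta>0$ in the simplex and a number $\gamma_\delta$ with
\[
\Phi(v_\delta)+\delta\one=\gamma_\delta v_\delta .
\]
By~\eqref{eq:cw}, $\gamma_\delta\ge\lmax$. Along a sequence $\delta\to0$, we have $v_\delta\to u\ne0$ and $\gamma_\delta\to\gamma$, where $\Phi(u)=\gamma u$. Then $\gamma\le\lmax$ by definition, so $\gamma=\lmax$. For $\tau>\lmax$, take $v=v_\delta$ with $\gamma_\delta\le\tau$. \qed

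\smallskip
\noindent\textbf{Proof of Lemma~\ref{lem:pert}}\\
Let $V$ be the span of $D_P$, let $e_l$ denote the columns of $E$, and put $b=\max w_J$. The direction $e_j/\|e_j\|_2^2$ shows that $\Phi_E(w_J)_j\le Kb$.

If $P$ is empty,~\eqref{eq:lo} follows by dropping the terms in $Q$. Otherwise, let $c$ attain $f=\Phi_D(w)_j$. We may assume that $f\le\Phi_E(w_J)_j\le Kb$. Put $\eta=b/\min w_P$. Then $|c^Td_l|\le K\eta$ for $l\in P$, so the component of $c$ in $V$ has norm at most $K\eta$. Hence $|c^Te_l-c^Td_l|\le K\eta$ for $l\in J$. By F1,
\begin{align*}
(1-K\eta)\,\Phi_E(w_J)_j&\le\|(w_lc^Te_l)_{l\in J\setminus\{j\}}\|_p\\
&\le f+Kb\eta .
\end{align*}
Together with $\Phi_E(w_J)_j\le Kb$, this gives~\eqref{eq:lo}.

For~\eqref{eq:up}, let $c$ attain $\Phi_E(w_J)_j$ and lie in the span of $E$. Then $c\perp V$, so $c$ is feasible for $D$, and its cost on $P\cup J$ equals $\Phi_E(w_J)_j$. This settles the case of empty $Q$. If $w_J>0$, then $|c^Te_l|\le Kb/\min w_J$ for all $l\in J$, so $\|c\|_2\le Kb/\min w_J$. The columns in $Q$ add at most $K\|c\|_2\max w_Q$ to the cost. \qed

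\smallskip
\noindent\textbf{Proof of Lemma~\ref{lem:level}}\\
We may assume that $P$ and $J$ are not empty. Choose $\tau_0$ with $\max_{j\in J}\lambda_j(D)<\tau_0<\tau$. Every $\tau_0$-feasible vector is supported in $P$. With F4, this gives $\lambda_j(D)=\lambda_j(D_P)$ on $P$. By F1, some $\tau_0$-feasible vector $u$ has support exactly $P$.

Suppose that $j\in J$ and that $d_j$ lies in the span of $D_P$. Then $\Phi(u)_j>0$ by F2. Raising $u_j$ slightly preserves $\tau_0$-feasibility, a contradiction. So $P$ is closed.

Let $E=D_J/P$ and $j\in J$. By~\eqref{eq:up} with $Q$ empty, $\lambda_j(D)\le\lambda_j(E)$. If the inequality were strict, we could choose
\[
\lambda_j(D)<\tau_1<\tau_2<\min(\lambda_j(E),\tau_0)
\]
and a vector $v$ that is $\tau_2$-feasible for $E$ with $v_j>0$. Let $w$ equal $su_P$ on $P$ and $v$ on $J$. On $P$ we have $\Phi_D(w)\ge\tau_0w$. On $J$,~\eqref{eq:lo} gives $\Phi_D(w)_l\ge\tau_2v_l-O(1/s)$. So $w$ is $\tau_1$-feasible for large $s$, which contradicts $\lambda_j(D)<\tau_1$. \qed

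\smallskip
\noindent\textbf{Proof of Lemma~\ref{lem:gauss}}\\
We use the convex Gaussian min-max theorem~\cite{TOH15} in the following form. Let $X,Y$ be compact convex sets, and let $H,g,h$ have independent standard normal entries. Put
\begin{align*}
\Psi&=\min_{x\in X}\max_{u\in Y}\,u^THx,\\
\psi&=\min_{x\in X}\max_{u\in Y}\big(\|x\|_2\,g^Tu+\|u\|_2\,h^Tx\big).
\end{align*}
Then $\Prob(\Psi<s)\le2\Prob(\psi\le s)$ and $\Prob(\Psi>s)\le2\Prob(\psi\ge s)$ for every $s$.

By~\eqref{eq:cw} with $w=\one$ and a union bound, it suffices to estimate one coordinate $\Phi_G(\one)_1$. After adjusting $c_0$ and $C_0$, we may assume that $\epsilon$ is small and that $\epsilon^2\min(m,N-m)$ is large. A relative error $O(\epsilon)$ is then enough. All implied constants are absolute. Let $q$ be the exponent conjugate to $p$.

\emph{Step 1: reduction to $m\le N/2$.} Let $W\subset\R^N$ be the row space of $G$, and let $y_{-1}$ denote $y$ without its first entry. Then $\Phi_G(\one)_1$ equals
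\[
\phi_p(W)=\min\{\|y_{-1}\|_p:\ y\in W,\ y_1=1\}.
\]
Almost surely, $y_{-1}\mapsto y_1$ is a well defined functional on the projection of $W$, and its norm is $1/\phi_p(W)$. A vector $z$ represents an extension of this functional exactly when $(1,-z)\in W^\perp$. The Hahn--Banach theorem therefore gives $\phi_p(W)\,\phi_q(W^\perp)=1$. The space $W^\perp$ is uniformly distributed with dimension $N-m$, and $\Lambda_p(N,m)\Lambda_q(N,N-m)=1$. So it suffices to treat both values of $p$ with $m\le N/2$.

\emph{Step 2: a decomposition.} Let $\theta$ be as in the definition of $\Lambda_p(N,m)$. Split $\xi$ into its value clipped to $[-\theta,\theta]$ and the remainder. For $p=1$, let $y(\xi)$ be the clipped value and $z(\xi)$ the remainder. For $p=\infty$, exchange the two. Put
\[
\bar a=N\E y(\xi)^2,\qquad \bar b=N\E[y(\xi)z(\xi)]=N\theta\mu(\theta).
\]
Gaussian integration by parts gives $\E[\xi y(\xi)]=\E y'(\xi)=m/N$. Hence
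\begin{equation}\label{eq:ab}
\bar a+\bar b=m .
\end{equation}

We claim that $\bar b\ge c_0m$. Let $\theta_0$ be the median of $|\xi|$. For $p=1$ we have $m/N\le\theta\le\theta_0$, so $\bar b\ge m\mu(\theta_0)$. For $p=\infty$, the identity
\[
(\theta^2+2)\mu(\theta)-\theta\,\Prob(|\xi|>\theta)=\E(|\xi|-\theta)_+^3\ge0
\]
gives $\bar b\ge m\theta^2/(\theta^2+2)$, and $\theta\ge\theta_0$. This proves the claim.

The last bound on $\bar b$ holds for all $m<N$. It yields $\Lambda_\infty^2=\theta^2/\bar b\le(\theta^2+2)/m$. Since $m/N=\Prob(|\xi|>\theta)\le e^{-\theta^2/2}$, the final statement of the lemma follows.

\emph{Step 3: concentration.} Let $g\in\R^{N-1}$ and $h=(h_1,h')\in\R^m$ be standard normal. Decompose $g=y+z$ coordinatewise as in Step 2, and put $S=\sum_l(|g_l|-\theta)_+$. Then $y^Tz=\theta S$. With probability at least $1-C_0e^{-c_0\epsilon^2m}$,
\begin{equation}\label{eq:good}
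\begin{gathered}
|h_1|\le\epsilon\sqrt m,\qquad \big|\|h'\|_2-\sqrt m\big|\le\epsilon\sqrt m,\\
\big|\|y\|_2-\sqrt{\bar a}\big|\le\epsilon\sqrt m,\qquad|\theta S-\bar b|\le\epsilon m .
\end{gathered}
\end{equation}
Indeed, $h_1$, $\|h'\|_2$ and $\|y\|_2$ are $1$-Lipschitz functions of Gaussian vectors, and their means are within $O(1)$ of the stated centers. The mean of $\theta S$ is within $1$ of $\bar b$.

For $p=1$, we have $\theta=O(m/N)$, so $\theta S$ is $O(\sqrt m)$-Lipschitz. For $p=\infty$, each summand $Z=\theta(|\xi|-\theta)_+$ satisfies $\Prob(Z>s)\le(m/N)e^{-s}$ for $s\ge0$. Thus $\E Z^\ell\le\ell!\,m/N$, and Bernstein's inequality applies.

Let $(\alpha,\beta)=(\theta,S)$ for $p=1$ and $(\alpha,\beta)=(S,\theta)$ for $p=\infty$. Then $\|y\|_q\le\alpha$ and $\|z\|_p\le\beta$. On the event~\eqref{eq:good}, $S=(1+O(\epsilon))N\mu(\theta)$, so
\begin{equation}\label{eq:albe}
\sqrt{\bar b}/\alpha=(1+O(\epsilon))\Lambda_p,\quad \beta/\sqrt{\bar b}=(1+O(\epsilon))\Lambda_p .
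\end{equation}

\emph{Step 4: the two certificates.} Let $G_1$ be the first column of $G$. By rotation invariance, $\|G_1\|_2\,\Phi_G(\one)_1$ has the law of
\begin{equation}\label{eq:res}
\min\{\|Hx\|_p:\ x_1=1\},
\end{equation}
where $H$ is an $(N-1)\times m$ standard Gaussian matrix. Also, $\|G_1\|_2=(1+O(\epsilon))\sqrt m$ with the required probability. It remains to show that~\eqref{eq:res} equals $(1+O(\epsilon))\sqrt m\,\Lambda_p$.

Let $Y$ be the unit $\ell_q$ ball and let $X=\{x:x_1=1,\ \|x\|_2\le T\}$. As $T\to\infty$, $\Psi$ decreases to~\eqref{eq:res}. By the min-max theorem, it suffices to show that $\psi=(1+O(\epsilon))\sqrt m\,\Lambda_p$ on the event~\eqref{eq:good}, uniformly for all $T$ above an absolute constant.

For the lower bound, choose $u=y/\alpha\in Y$. By~\eqref{eq:ab} and~\eqref{eq:good}, $g^Ty=\|y\|_2^2+\theta S=(1+O(\epsilon))m$. Hence
\[
(g^Ty)^2-\|h'\|_2^2\|y\|_2^2=(1+O(\epsilon))\,m\bar b>0 .
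\]
For $s_1\ge s_2\ge0$ and $\rho\ge0$, we have $s_1\sqrt{1+\rho^2}-s_2\rho\ge\sqrt{s_1^2-s_2^2}$. Applying this with $\rho=\|x_{-1}\|_2$ gives
\begin{align*}
\alpha\psi&\ge\sqrt{(g^Ty)^2-\|h'\|_2^2\|y\|_2^2}-|h_1|\,\|y\|_2\\
&=(1+O(\epsilon))\sqrt{m\bar b}.
\end{align*}

For the upper bound, put $\zeta=\sqrt{\bar a/m}+3\epsilon$. By~\eqref{eq:ab}, $1-\zeta^2=(1+O(\epsilon))\bar b/m$, which is bounded away from zero. Choose
\[
x=\Big(1,\ -\frac{\zeta}{\sqrt{1-\zeta^2}}\,\frac{h'}{\|h'\|_2}\Big).
\]
Then $\|x\|_2=(1-\zeta^2)^{-1/2}=O(1)$. By~\eqref{eq:good},
\[
h^Tx/\|x\|_2\le|h_1|-\zeta\|h'\|_2\le-\|y\|_2 .
\]
For every $u\in Y$, it follows that
\[
\|x\|_2\,g^Tu+\|u\|_2\,h^Tx\le\|x\|_2\,(g-y)^Tu\le\|x\|_2\,\beta .
\]
Hence $\psi\le(1+O(\epsilon))\beta\sqrt{m/\bar b}$. By~\eqref{eq:albe}, both bounds on $\psi$ equal $(1+O(\epsilon))\sqrt m\,\Lambda_p$. \qed

\end{document}
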